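\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Del}{\operatorname{Del}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\On}{\operatorname{On}}

\title{The Size of a Shallow Rhomboid Tiling Layer:\\
Tight Bounds for Order-$k$ Voronoi Diagrams in $\R^3$\\
and $k$-Sets in $\R^4$ When $k$ Is at Most a Small Power of $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rhomboid tiling pooling passes features through the higher-order Delaunay complexes of a point cloud, so the cost of a layer is governed by the size of a single order-$k$ Voronoi diagram. In three dimensions, earlier results place the worst-case size between $\Omega(kn^2)$ and $O(k^{3/2}n^2)$. We prove that there is an absolute constant $\eta>0$ such that, for $n$ points in general position and $2\le k\le n^\eta$, the worst-case size is $\Theta(kn^2)$. More generally, we determine the order of growth in the four-dimensional $k$-set problem in the same range: the maximum number of $k$-sets is $\Theta(kn^2)$, improving the bound $O(k^{35/18}n^2)$. The proof shows that, apart from a subquadratic part, the shallow levels are locally products of two planar arrangements. A mean-square estimate for planar $k$-sets then suffices. The constant $\eta$ given by the proof is very small.
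\end{abstract}

\section{Introduction}
A graph neural network for molecules or other spatial data needs a rule that decides which points exchange information. Zhang, Li and Xia \cite{zlx} take this rule from the rhomboid tiling of Edelsbrunner and Osang \cite{eo}. Their model, RTPool, has one node at order $k$ for each set of $k$ points that a sphere separates from the other points, and it pools features from each order to a higher one. The width of a layer is therefore the number of regions of an order-$k$ Voronoi diagram in $\R^3$.

The complexity analysis in \cite{zlx} bounds this number by $O(k^2(n-k))$, citing Lee \cite{lee}. Lee's theorem concerns the plane, however, and in $\R^3$ the number can be $\binom n2$ already for $k=2$. What is needed is a three-dimensional counterpart of that theorem. The first $k$ orders together have size $O(k^2n^2)$ \cite{cs}, so the average layer has size $O(kn^2)$. Can one layer be much larger than this?

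Lifting spheres to hyperplanes makes this a case of the $k$-set problem in $\R^4$. In the plane, the corresponding question has a positive answer: the number of $k$-sets can exceed the bound on its average by a factor $e^{\Omega(\sqrt{\log k})}$, however large $n$ is compared with $k$ \cite{toth}. We show that dimension four behaves differently. Its shallow levels are essentially convolutions of the level counts of two planar arrangements, and convolution removes the peaks.

The results, all for points in general position, are the following.

1. For $2\le k\le n^\eta$, the maximum number of $k$-sets of $n$ points in $\R^4$ is $\Theta(kn^2)$. So is the maximum size of the order-$k$ Delaunay complex of $n$ points in $\R^3$.

2. For each individual point set, we bound the size of level $k$ from above and below by constant multiples of $k$ times a count of shallow pairs, up to an additive error $O(k^Cn^{2-\varepsilon})$.

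3. For $2\le k\le n^\eta$, a pooling step of RTPool at order $k$ in $\R^3$ has worst-case cost $\Theta(kn^2)$ per feature channel, once the tiling is available.

\section{Related Work}
\paragraph{Higher-order Voronoi diagrams}
Lee \cite{lee} proved that the planar order-$k$ diagram has size $O(k(n-k))$. Clarkson and Shor \cite{cs} bounded the total size of the first $k$ orders in every dimension, and Corbet et al.\ \cite{ckl} used their bound for the multicover bifiltration. Biswas et al.\ \cite{bces} extended Lee's counting identities to $\R^3$ in terms of Euler characteristics. For a single order in $\R^3$, the best published results we know give $O(k^{3/2}n^2)$: invert at each site and apply the three-dimensional bound $O(nk^{3/2})$ of Sharir, Smorodinsky and Tardos \cite{sst}.

\paragraph{The $k$-set problem}
A $k$-set is a subset of $k$ points that a hyperplane strictly separates from the rest. In the plane, Dey \cite{dey} proved the upper bound $O(nk^{1/3})$ and T\'oth \cite{toth} the lower bound $ne^{\Omega(\sqrt{\log k})}$. In $\R^4$, Matou\v sek et al.\ \cite{mssw} obtained $O(n^2k^{2-2/45})$, which Sharir \cite{sharir} improved to $O(n^2k^{2-1/18})$. Bounds for several planar levels at once were developed by Welzl \cite{welzl}, Dey \cite{dey} and Andrzejak et al.\ \cite{aahsw}. Our planar input is a direct consequence of their work.

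\paragraph{Four-dimensional polytopes}
The standard source of quadratic complexity is the join of two paths, whose tetrahedra form a grid. Nevo, Santos and Wilson \cite{nsw}, addressing questions of Erickson and Ziegler, modified this grid to obtain simplicial $4$-polytopes with $\Omega(n^{3/2})$ edges of degree three. We need an upper bound on such defects. We derive one from a bound on edge-disjoint triangular faces, a convex version of the problem of Kalai studied in \cite{ks}.

\section{Method}
\subsection{Rhomboid Tiling and Depth}
\paragraph{Rhomboid tiling}
Let $X\subset\R^3$ be in general position, meaning that no four points are coplanar and no five are cospherical. For a sphere $S$, let $\In(S)$ and $\On(S)$ be the points of $X$ inside and on it. The rhomboid of $S$ has a vertex $v_Q$ for each $Q$ with $\In(S)\subset Q\subset\In(S)\cup\On(S)$. Every rhomboid is a face of a maximal one, which has $|\On(S)|=4$ and sixteen vertices \cite{eo}.

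As in \cite{zlx}, $\Del_k(X)$ is the nerve of the order-$k$ Voronoi diagram. Its vertices are the $v_Q$ with $|Q|=k$. The clustering matrix from order $k$ to order $k+\Delta k$ records, for each pair of vertices of these orders, the number of maximal rhomboids containing both.

\paragraph{Depth}
Now let $X\subset\R^4$ be in general position, meaning that no five points lie on a hyperplane. The \emph{depth} $h(T)$ of a set $T\subset X$ with $1\le|T|\le4$ is the least number of points of $X$ in an open halfspace whose boundary contains $T$. Put
\[
E_k=\#\{T:|T|=4,\ h(T)=k\},\qquad D_j=\#\{T:|T|=2,\ h(T)\le j\}.
\]
The lift $x\mapsto(x,\|x\|^2)$ preserves general position. It sends a maximal rhomboid with $|\In(S)|=k\le(n-4)/2$ to a quadruple of depth $k$.

\subsection{The Size of a Layer}
The main theorem compares the number of quadruples of one exact depth with the number of shallow pairs.

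\begin{theorem}\label{thm:main}
There are absolute constants $C,\varepsilon>0$ such that, for every set of $n\ge5$ points in general position in $\R^4$ and every integer $k\ge1$,
\[
\tfrac18\,k\,D_{k/2}-Ck^Cn^{2-\varepsilon}\ \le\ E_k\ \le\ C\,k\,D_{4k}+Ck^Cn^{2-\varepsilon}.
\]
\end{theorem}

Since $D_{4k}\le\binom n2$, this determines the worst case when $k$ is at most a small power of $n$.

\begin{theorem}\label{thm:tight}
There is an absolute constant $\eta>0$ such that the following hold for $2\le k\le n^\eta$, with absolute implied constants.
\begin{enumerate}
\item The maximum number of $k$-sets of $n$ points in general position in $\R^4$ is $\Theta(kn^2)$.
\item Over sets $X$ of $n$ points in general position in $\R^3$, the maximum number of vertices of $\Del_k(X)$ is $\Theta(kn^2)$. So is the maximum number of its simplices.
\end{enumerate}
\end{theorem}

\textbf{Note:} Part 1 needs some restriction on $k$, because $n$ points in $\R^4$ can have $n^3e^{\Omega(\sqrt{\log n})}$ halving hyperplanes \cite{toth}. We do not know whether the upper bound in part 2 needs one.

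\paragraph{Idea of the proof}
For motivation, place a tiny cluster in the $xz$-plane near $(0,0,1)$ and another in the $yz$-plane near $(0,0,-1)$. Spheres through both clusters cut them along two almost straight lines that can be chosen independently. Order $k$ then has size about $\sum_i a_ib_{k-i}$, where $a_i$ and $b_i$ count planar $i$-sets. To bound this sum we do not need the largest possible $a_i$. It is enough that $\sum_{i\le k}a_i^2=O(kn^2)$, and this follows from Dey's method.

For an arbitrary point set, we show that the shallow hyperplanes through a pair $ab$ form a grid, with a subquadratic number of exceptional pairs. In this grid, depth is additive:
\[
h(abxy)=h(abx)+h(aby)-h(ab).
\]
The two directions of the grids define two random walks that almost commute. Averaging along each walk recovers the planar mean-square estimate, and Cauchy--Schwarz finishes the argument. Complete proofs are in Appendix~\ref{app:proofs}.

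\subsection{Time Complexity Analysis}
The size bound gives the cost of an individual pooling step.

\begin{theorem}\label{thm:cost}
Let $X$ be a set of $n$ points in general position in $\R^3$, let $2\le k\le n^\eta$, and let $\Delta k\in\{1,2\}$. The clustering matrix from order $k$ to order $k+\Delta k$ has $O(kn^2)$ nonzero entries. Given the tiling, applying it costs $O(kn^2)$ operations per feature channel. This is optimal in the worst case when the output is written explicitly.
\end{theorem}

By Theorem~\ref{thm:tight}, a round of message passing on the $1$-skeleton of $\Del_k(X)$ also sends $O(kn^2)$ messages. We make no claim about the bond-generated graphs that \cite{zlx} offers as an alternative.

\section{Conclusion}
For $2\le k\le n^\eta$, a layer of the rhomboid tiling of a three-dimensional cloud has worst-case size $\Theta(kn^2)$, and the same holds for $k$-sets in $\R^4$. The result is asymptotic. We have not computed $\eta$, and the bound gives no numerical guarantee at the sizes of molecular benchmarks. Larger values of $k$ and higher dimensions are not covered by our proof.

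\appendix
\section{Proofs of Theorems}\label{app:proofs}
All implied constants are absolute. Identify $x\in\R^4$ with $(x,1)\in\R^5$, so that any five points of $X$ are linearly independent. A \emph{form} is a nonzero linear functional on $\R^5$. Its \emph{level} is the number of points of $X$ at which it is negative. Thus $h(T)$ is the least level of a form vanishing on $T$, and the sets of depth zero are the faces of $\conv X$. We write $ab$, $abx$, and so on for sets of distinct points. Two elementary facts will be used often.

\begin{itemize}
\item[(D1)] Depth is monotone under inclusion. It is attained by a form with no zeros in $X\setminus T$, and $T$ lies in a quadruple of the same depth. For the last two claims, perturb a minimizing form, or move it to an extreme ray of the closed cone defined by its signs.
\item[(D2)] A triple lies in at most $3\ell+2$ quadruples of depth at most $\ell$. Indeed, if there is one, discard the at most $\ell$ negative points of a minimizing form for the triple. Modulo the triple, the other points lie in an open half-plane, and only the first and last $\ell+1$ in angular order can qualify.
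\end{itemize}

\subsection{A planar mean-square bound}
The following proof is Dey's argument applied to several levels \cite{dey,aahsw}.

\begin{lemma}\label{lem:planar}
Take $m$ points in the plane, no three collinear. Let $a_i$ count the directed lines through two of them with exactly $i$ points on the left. Then $\sum_{i\le L}a_i^2=O(Lm^2)$ for $L\ge1$.
\end{lemma}

\begin{proof}
Perturb so that all abscissae and all slopes are distinct. By symmetry it suffices to count \emph{$i$-edges}, the segments with $i$ points above their line. Order the points by $y-sx$, put tokens on the top $i+1$, and let $s$ increase from $-\infty$ to $\infty$. When a point leaves the top set, pass its token to the entering point. This moves the token leftwards along an $i$-edge of slope $s$. The tokens therefore trace concave chains that partition the $i$-edges. At time $s$, each token is where a line of slope $s$ supports its chain from above.

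Fix $J\subset\{0,\dots,L\}$ and draw the chains for all $i\in J$. A crossing of two chains lies below an edge $pq$ of the upper hull of their union, with $p$ on one chain and $q$ on the other. They cross only once below $pq$, since the slope of $pq$ separates their slopes there. The line $pq$ has at most $L$ points above it, and there are $O(Lm)$ such lines \cite{cs}. The line and the two indices determine the two tokens. Hence there are $O(|J|^2Lm)$ crossings.

A drawing with $m$ vertices and $M\ge4m$ edges has $\Omega(M^3/m^2)$ crossings \cite{acns}. So $\sum_{i\in J}a_i=O(mL^{1/3}|J|^{2/3})$. The $r$-th largest of $a_0,\dots,a_L$ is thus $O(m(L/r)^{1/3})$. Squaring and summing over $r\le L+1$ proves the lemma.
\end{proof}

\subsection{Edges of degree four}
\begin{lemma}\label{lem:tri}
For some absolute $\varepsilon>0$, every family of pairwise edge-disjoint triangular faces of $\conv X$ has $O(n^{2-2\varepsilon})$ members.
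\end{lemma}

We use Matou\v sek's partition theorem \cite{mat}. For $2\le r\le n/10$, it splits $X$ into $\Theta(r)$ classes, each of size $\Theta(n/r)$ and at least five, and encloses each class in an open simplex so that every hyperplane meets $O(r^{3/4})$ simplices. Clip, shrink and perturb these simplices. Each class then lies in the interior of a compact polytope with $O(1)$ generic vertices. Write $\Delta_r(x)$ for the polytope of the class of $x$. For a fixed form $e$ and a uniform $x\in X$,
\begin{equation}\label{eq:cross}
\Pr[e\text{ has a zero on }\Delta_r(x)]=O(r^{-1/4}).
\end{equation}
An \emph{$r$-twin} of $x$ is a uniform point of its class, chosen with fresh randomness. A twin of a uniform point is uniform.

Order the vertices of each triangle in the family, obtaining a set $\mathcal T$ of $\delta n^2$ triples. Give each triple mass $n^{-2}$. By edge-disjointness, \emph{any two coordinates are dominated by two independent uniform points of $X$}. The mass of an event is taken over the triple and any further random choices. The next lemma holds for every fixed permutation of the coordinates.

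\begin{lemma}\label{lem:twin}
For $(a,b,c)\in\mathcal T$, let $a''$ be an $r$-twin of $a$, and let $a'$ be either $a$ itself or another $r$-twin. Fix $y,y'\in\R^5$ and put $e=\det(a',a'',y,y',\cdot)$. The event that $a'b$ and $a''b$ are edges of $\conv X$ and $e(b)e(c)<0$ has mass $O(r^{-1/200})$.
\end{lemma}

\begin{proof}
We may assume that $r$ is large and work on the event that $a'b,a''b$ are edges and $e\ne0$. Put $q=\lceil r^{1/200}\rceil$, $r'=q^8$ and $m=q^9$. Every event discarded below has mass $O(1/q)$.

Draw a set $R$ of $m$ independent uniform points. Discard repetitions in $R$ and coincidences between $R$ and $a,a',a'',b$. Let $F(uw)$ be the set of forms that vanish on $u,w$ and are nonnegative on $R$. It is convex, because $R$ spans $\R^5$.

\emph{Step 1: twins have a common form.}
Suppose that $ub$ and $u'b$ are distinct edges and $F(ub)\cap F(u'b)=\emptyset$. In the plane $\R^5/\langle u,u',b\rangle$, the image of $R$ then lies in no closed half-plane. So some convex combination of three points of $R$ equals $\alpha u+\alpha'u'+\beta b$. The form exposing $ub$ shows that $\alpha'>0$, and the form exposing $u'b$ shows that $\alpha>0$. The hyperplane through $b$ and those three points therefore meets the segment $uu'$.

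By \eqref{eq:cross}, the event that a hyperplane through $b$ and three points of $R$ meets $\Delta_r(a)$ has mass $O(m^3r^{-1/4})$. After discarding it, $F(a'b)$ meets both $F(ab)$ and $F(a''b)$. For each $x\in X$, choose $v_x\in F(a'x)\cap F(a''x)$ whenever possible, by a rule depending only on $(a',a'',x,R)$. In particular, $v_b$ exists.

\emph{Step 2: $v_b$ is negative near $c$.}
Fix a generic point $z$. Modulo $z$, any $m+2$ distinct points of $X$ are vectors in general position in $\R^4$. At most $3(m+2)$ pairs of them admit a nonzero functional that vanishes on the pair and is nonnegative on the others. Indeed, if there is such a pair, the vectors span a cone over a $3$-polytope, and these pairs are its edges.

By symmetry among $m+2$ independent points, the event that some form in $F(ab)\cup F(a'b)$ vanishes at $z$ has mass $O(1/m)$. Discard this event for all $O(r')$ vertices of the polytopes $\Delta_{r'}$.

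The form exposing $abc$ belongs to $F(ab)$. It vanishes at the interior point $c$ of $\Delta_{r'}(c)$, so it is negative at some vertex $z$ of that polytope. The sign at $z$ is constant on the connected set $F(ab)\cup F(a'b)$. Hence $v_b(z)<0$.

\emph{Step 3: comparison with $e$.}
Draw independent uniform points $x_1,\dots,x_q$. The functionals vanishing on $a',a''$, taken modulo $e$, form a plane. In any finite list of planar vectors, at most four are not nonnegative combinations of the others. By symmetry among $b,x_1,\dots,x_q$ under the dominating measure, we may assume that
\[
v_b=\sum_i\tau_iv_{x_i}+\omega e,\qquad\tau_i\ge0,
\]
where the sum is over those $v_{x_i}$ that exist.

By the net theorem for halfspaces \cite{hw}, with probability $1-O(1/m)$ every form nonnegative on $R$ has level $O(n\log m/m)$. The forms $v_{x_i}$ and $e$ depend on the triple only through $a$. Apply domination to $(a,b)$ and, separately, to $(a,c)$. Outside mass $O(q\log m/m+q(r')^{-1/4})$, every $v_{x_i}$ is nonnegative at $b$ and $c$, and neither $e$ nor any $v_{x_i}$ has a zero on $\Delta_{r'}(c)$.

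Evaluating the displayed identity at $b$ and $z$ now gives $\omega e(b)\le0$ and $\omega e(z)<0$. Since $e(z)$ and $e(c)$ have the same sign, $e(b)e(c)\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tri}]
Note that $\delta\le1/6$. Put $\gamma=(\delta^4/32)^6$. Choose $r_1,r_2,r_3$, in this order, as fixed powers of $1/\delta$ so large that
\[
r_1^{-1/200},\qquad r_1r_2^{-1/4},\qquad r_2^2r_3^{-1/200}
\]
are at most a sufficiently small constant times $\gamma$. Suppose that $\delta\ge n^{-2\varepsilon}$, with $\varepsilon$ small and $n$ large. Then the same is true of each $r_i/n$. We derive a contradiction.

\emph{Step 1: one triangle.}
Take independent uniform $a,b$ and an $r_3$-twin $a'$ of $a$. By Cauchy--Schwarz, with probability at least $\delta^2$ both $(a,b)$ and $(a',b)$ extend to triples of $\mathcal T$. Let the first triple be $(a,b,c)$. Apply Lemma~\ref{lem:twin} to every pair $y,y'$ of vertices of the polytopes $\Delta_{r_2}$. With probability at least $\delta^2/2$, the triples exist, $a'\notin\{a,c\}$, and no hyperplane $aa'yy'$ strictly separates $b$ from $c$.

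Modulo $a,a'$, the cone over $\Delta_{r_2}(b)$ contains $b$ in its interior, and its facets come from such hyperplanes. By genericity, $c$ lies on none of them, so $c$ is also in the interior. Thus
\[
c=b^*+\alpha a+\alpha'a',
\]
with $b^*$ interior to the cone over $\Delta_{r_2}(b)$. Perturbing $b^*$ makes $\alpha'\ne0$. Fix one such representation for each $(a,a',b)$. One sign of $\alpha'$ occurs with probability at least $\delta^2/4$.

\emph{Step 2: two triangles.}
Use two independent choices $b_1,b_2$ with the same $a,a'$. By Cauchy--Schwarz and symmetry, with probability at least $\delta^4/32$ both have representations with that sign and $\alpha_1/|\alpha_1'|\le\alpha_2/|\alpha_2'|$. Eliminating $a'$ gives
\begin{equation}\label{eq:rel}
b_1^*+\rho c_2=c_1+\rho b_2^*+\tau a,\qquad\rho>0,\quad\tau\ge0.
\end{equation}
Let $\mathcal R$ be the set of $(a,b_1,c_2)$ for which there are triples $(a,b_1,c_1),(a,b_2,c_2)\in\mathcal T$ satisfying \eqref{eq:rel}, with $b_i^*$ interior to the cone over $\Delta_{r_2}(b_i)$. Given $a$, the points $b_i$ and $c_i$ determine each other. Hence $|\mathcal R|\ge\delta^4n^3/32$.

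\emph{Step 3: a separating form.}
Take new independent uniform points $a,b_1,c_2$, two $r_1$-twins $b',b''$ of $b_1$, and an $r_1$-twin $c'$ of $c_2$. By H\"older's inequality, the event
\[
\{a\}\times\{b_1,b',b''\}\times\{c_2,c'\}\subset\mathcal R
\]
has probability at least $\gamma$. Discard coincidences among these six points, at cost $O(r_1/n)$. Modulo $c_2,c'$, expand $a$ in the basis $b_1,b',b''$. The coefficients are nonzero. If all three are positive, every hyperplane through $a,c_2,c'$ meets $\Delta_{r_1}(b_1)$, which has probability $O(r_1^{-1/4})$. By symmetry, with probability at least $\gamma/4$ the displayed event holds and the coefficient of $b_1$ is negative.

On this event, let $e$ vanish on $b',b'',c_2,c'$ and satisfy $e(a)>0$. Then $e(b_1)<0$. We discard four more events.
\begin{itemize}
\item $e(c_1)<0$. This has probability $O(r_1^{-1/200})$, by Lemma~\ref{lem:twin} for the triple $(b_1,a,c_1)$, with twins $b',b''$ and independent test points $c_2,c'$.
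\item $e(b_2)<0$. The same bound follows from the triple $(c_2,a,b_2)$, with twins $c_2,c'$ and test points $b',b''$.
\item $e$ has a zero on $\Delta_{r_2}(b_1)$. Given $b',b'',c_2,c'$, the point $b_1$ is uniform in a class of size $\Theta(n/r_1)$. So \eqref{eq:cross} gives probability $O(r_1r_2^{-1/4})$.
\item $e$ has a zero on $\Delta_{r_2}(b_2)$. Domination for $(c_2,b_2)$ gives probability $O(r_2^{-1/4})$.
\end{itemize}
Some outcome remains. For it, $e$ is negative on the left side of \eqref{eq:rel} and nonnegative on the right, a contradiction.
\end{proof}

The \emph{degree} of an edge of a simplicial $4$-polytope is the number of triangles containing it.

\begin{lemma}\label{lem:four}
Let $Y\subset X$ with $|Y|\ge5$.
\begin{enumerate}
\item For every set $H$ of pairs, at most $6|H|$ triangular faces of $\conv Y$ contain two or more pairs of $H$.
\item All but $O(n^{2-\varepsilon})$ edges of $\conv Y$ have degree four.
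\end{enumerate}
\end{lemma}

\begin{proof}
The link of a vertex $a$ is planar, so its $H$-neighbors span at most $3\deg_H(a)$ edges of the link. Summing over $a$ gives part 1.

For part 2, let $n_i$ be the number of $i$-faces. Then $n_2=2n_3$ and $n_3=n_1-n_0\le n^2$. Let $H$ be the set of edges of degree greater than $n^\varepsilon$, so $|H|=O(n^{2-\varepsilon})$. Among the triangles with no edge in $H$, a greedy choice gives an edge-disjoint subfamily containing a fraction $\Omega(n^{-\varepsilon})$ of them. By Lemma~\ref{lem:tri} and part 1, all but $M=O(n^{2-\varepsilon})$ triangles have exactly one edge in $H$. Therefore
\[
\sum_{\text{edges }ab\notin H}(\deg(ab)-4)\le2n_2+M-4(n_1-|H|)\le M+4|H|.
\]
If each triangle of a facet has exactly one edge in $H$, then $H$ induces a perfect matching on that facet. If this holds for all facets around $ab\notin H$, the link of $ab$ alternates between $H$-neighbors of $a$ and of $b$, so it has even length. Thus only $O(M)$ edges outside $H$ have degree three. The displayed inequality then bounds the number with degree at least five by $O(M+|H|)$.
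\end{proof}

\subsection{Additivity of depth}
Fix $k\ge1$ and put $L=4k$. Call a quantity \emph{negligible} if it is $O(k^{O(1)}n^{2-\varepsilon})$. We may assume $n\ge100L$, since otherwise Theorem~\ref{thm:main} is trivial for large $C$.

Let $H_0$ be the set of pairs that are an edge of degree other than four in $\conv(X\setminus I)$ for some $I$ with $|I|\le30L$. For each $\beta\in H_0$, fix a form $z_\beta$ of level at most $30L$ whose zero set in $X$ is $\beta$. Obtain $H_1$ from $H_0$ by adding all pairs $bx$ with $b\in\beta\in H_0$ and $z_\beta(x)<0$.

A triple is \emph{regular} if exactly one of its pairs belongs to $H_1$, and that pair belongs to $H_0$. A pair $ab\notin H_1$ with $h(ab)\le L$ is \emph{good} if every quadruple of depth at most $6L$ containing it has four regular triples. Otherwise such a pair is \emph{bad}.

\begin{lemma}\label{lem:count}
A pair outside $H_0$ lies in at most $34L$ triples, and in $O(L^2)$ quadruples, of depth at most $6L$. The size of $H_1$, the number of irregular triples of depth at most $6L$, and the number of bad pairs are negligible.
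\end{lemma}

\begin{proof}
Let $ab\notin H_0$ have depth at most $6L$. Delete the negative points of a minimizing form. Modulo $ab$, the remaining vectors lie in an open halfspace and so represent a planar point set. Its hull vertices form the link of $ab$. Its first $6L+1$ convex layers are quadrilaterals, because at most $6L+4\cdot6L$ points have been deleted before each of them. A point $x$ inside all these layers has $h(abx)>6L$. This leaves at most $30L+4\le34L$ choices of $x$. The bound on quadruples follows from (D2).

For the other claims we use Clarkson--Shor sampling \cite{cs}. Let $Y$ contain each point independently with probability $1/(30L)$. Given $ab\in H_0$ with witness $I$, select all three of its link vertices if its degree is three, and five of them otherwise. With probability $\Omega(L^{-7})$, the set $Y$ contains $a,b$ and the selected vertices and avoids $I$. Then $ab$ is an edge of $\conv Y$ of degree other than four. Lemma~\ref{lem:four} shows that $|H_0|$ is negligible, and hence so is $|H_1|$.

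Similarly, a triple of depth at most $6L$ is a face of $\conv Y$ with probability $\Omega(L^{-3})$. An irregular triple has at least two pairs in $H_1$ or no pair in $H_0$. The number of the first kind is negligible by Lemma~\ref{lem:four}. Among those of the second kind, the first paragraph gives an edge-disjoint subfamily containing a fraction $\Omega(1/L)$. Its size is negligible by Lemma~\ref{lem:tri} applied to $Y$. Finally, by (D2), each irregular triple accounts for $O(L)$ bad pairs.
\end{proof}

Let $ab$ be good. By (D1), every triple $abx$ of depth at most $6L$ is regular. Call $x$ a \emph{companion of $a$} if $ax\in H_0$, and a \emph{companion of $b$} if $bx\in H_0$. Exactly one of these holds, and the other pair is outside $H_1$. On a quadruple $abxy$ of depth at most $6L$, the graph $H_1$ is a perfect matching. So one of $x,y$ is a companion of $a$, the other is a companion of $b$, and $xy\notin H_1$.

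\begin{lemma}\label{lem:grid}
Let $ab$ be good, let $x$ be a companion of $a$ and $y$ a companion of $b$, and suppose that $h(abx),h(aby)\le L$. Then
\begin{equation}\label{eq:add}
h(abxy)=h(abx)+h(aby)-h(ab).
\end{equation}
\end{lemma}

\begin{proof}
Choose minimizing forms for $ab$, $abx$ and $aby$. Let $I$ consist of their negative points together with $x,y$, so that $|I|\le6L$. Up to positive scaling, the forms vanishing on $ab$ and nonnegative on $X\setminus I$ make up a convex polygon $F$. It is a quadrilateral, because $ab\notin H_0$. Each point of $I$ defines a line, and no three lines, including the sides of $F$, are concurrent.

For every $J\subset I$, the part of $F$ that is nonnegative on $J$ is empty or a quadrilateral, again because $ab\notin H_0$. Hence each line meeting $F$ joins opposite sides: otherwise it would split $F$ into a triangle and a pentagon. Two lines joining the same pair of sides do not cross in $F$: otherwise they would split it into two triangles and two pentagons. The lines therefore form a grid. The level on $F$ is a sum $\phi+\psi$, where $\phi$ depends on the position relative to one family of lines and $\psi$ on the position relative to the other. Every combination of positions occurs.

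The lines of $x$ and $y$ meet $F$ and belong to different families. Otherwise both would meet the side defined by some point $u$. Then $abxu$ and $abyu$ would have depth at most $6L$, making $u$ a companion of both $a$ and $b$.

Since $F$ contains the three minimizing forms,
\[
h(ab)=\min\phi+\min\psi,\quad h(abx)=\phi(x)+\min\psi,\quad h(aby)=\min\phi+\psi(y).
\]
The crossing of the two lines has level $\phi(x)+\psi(y)\le2L<(n-4)/2$. This level is therefore $h(abxy)$.
\end{proof}

\subsection{Two almost commuting walks}
A \emph{state} is a tuple $s=(a,b,\lambda,\mu)$ in which $(a,b)$ is an ordered good pair and $\lambda,\mu\ge0$ are integers with
\[
h(ab)+\lambda+\mu=L.
\]
The integers divide the available depth between the two directions of the grid. The set $\mathcal S$ of states has size at most $2(L+1)D_L$.

For a companion $x$ of $a$ and a companion $y$ of $b$, define the \emph{slacks}
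\[
\sigma_s(x)=\lambda+h(ab)-h(abx),\qquad\sigma_s(y)=\mu+h(ab)-h(aby).
\]
Let $A(s)$ and $B(s)$ be the companions of $a$ and of $b$, respectively, that have nonnegative slack. Each set has at most $34L$ elements. For $x\in A(s)$ and $y\in B(s)$, equation \eqref{eq:add} gives $h(abxy)=L-\sigma_s(x)-\sigma_s(y)\le L$. Put
\[
s^x=(x,\ b,\ L-\mu-h(xb),\ \mu),\qquad s_y=(a,\ y,\ \lambda,\ L-\lambda-h(ay)).
\]
These are states if $xb$ and $ay$, respectively, are good. In that case we call $s\to s^x$ an \emph{$A$-move} and $s\to s_y$ a \emph{$B$-move}. Moves are reversible, so they define two undirected graphs on $\mathcal S$.

Let $P_A$ be the walk that takes each available $A$-move with probability $\theta=1/(68L)$ and otherwise stays put. Define $P_B$ likewise. Both matrices are symmetric and doubly stochastic, with spectrum in $[0,1]$. Let $f_i(s)$ and $g_i(s)$ count the elements of slack $i$ in $A(s)$ and in $B(s)$. Inner products below use counting measure on $\mathcal S$.

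\begin{lemma}\label{lem:comm}
We have $P_Bf_i=f_i$ and $P_Ag_i=g_i$. The sum of the absolute values of the entries of $P_AP_B-P_BP_A$ is negligible.
\end{lemma}

\begin{proof}
Let $s\to s_y$ be a $B$-move and let $x\in A(s)$. All triples in $abxy$ have depth at most $L$, so \eqref{eq:add} applies at both good pairs $ab$ and $ay$. Comparing the two equations gives
\[
h(axy)-h(ay)=h(abx)-h(ab).
\]
Thus $x$ has the same slack at $s_y$ as at $s$. By reversibility, $A(s_y)=A(s)$, so $f_i$ is unchanged by $B$-moves. The argument for $g_i$ is symmetric.

Call $s$ \emph{interior} if $xb$, $ay$ and $xy$ are good whenever $x\in A(s)$ and $y\in B(s)$. By (D1), $A(s)$ and $B(s)$ are nonempty. Hence, if $s$ is not interior, $ab$ shares a quadruple of depth at most $L$ with a bad pair. By Lemma~\ref{lem:count}, the number of such states is negligible.

If $s$ is interior, add the equations \eqref{eq:add} at $ab$ and $xy$, and subtract those at $ay$ and $xb$. The result is
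\[
h(ab)+h(xy)=h(ay)+h(xb),
\]
which says that $(s^x)_y=(s_y)^x$. Moreover, either kind of move from $s$ leaves the available moves of the other kind unchanged. So the rows of $P_AP_B$ and $P_BP_A$ at $s$ agree. Each remaining row contributes at most $2$.
\end{proof}

We next apply the planar estimate along $A$-moves. Write $f=(f_i)_{k\le i\le2k}$ and $\|f\|^2=\sum_{i=k}^{2k}\sum_sf_i(s)^2$, and similarly for $g$.

\begin{lemma}\label{lem:pieces}
The states can be partitioned into pieces of size at most $2k^6$, each connected by $A$-moves, so that the operator $\Pi$ of averaging over pieces satisfies
\[
\|\Pi f\|^2\le O(k|\mathcal S|)+\text{a negligible term}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: each component lies in a two-dimensional arrangement.}
Let $\Gamma$ be a component of the graph of $A$-moves. The coordinates $b$ and $\mu$ are constant on it, so we identify each of its states with its first coordinate $a$. Put $\ell=L-\mu$.

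Take one $a\in\Gamma$. By (D1), there is a companion $b'$ of $b$ with $h(abb')=h(ab)$. For $x\in A(a)$, equation \eqref{eq:add} gives $h(abxb')=h(abx)$. If $xb$ is good, the same equation at $xb$ gives $h(xbb')=h(xb)$. By induction, the same $b'$ has these properties for every $a\in\Gamma$.

Put $\beta=bb'\in H_0$. Up to positive scaling, the forms vanishing on $\beta$ make up a $2$-sphere, on which each point of $X\setminus\beta$ defines a great circle. For $a\in\Gamma$, the crossings of level at most $\ell$ on the circle of $a$ correspond exactly to the points $x\in A(a)$. The crossing with $x$ has level $\ell-\sigma_a(x)$. None of these points $a$ or $x$ forms an $H_1$-pair with $b$, so \emph{$z_\beta$ is positive on all of them}.

\emph{Step 2: cutting into pieces.}
On the circle of $a\in\Gamma$, join every two points of level at most $\ell$ by their shorter arc. The union is connected and has level at most $2\ell$ throughout, so it contains $O(L)$ crossings by (D2). These sets, for all $a\in\Gamma$, form a planar graph with $O(L|\Gamma|)$ vertices, placed at their intersections.

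By the separator theorem \cite{lt}, deleting $O(N/\sqrt w)$ vertices from a planar graph with $N$ vertices leaves components of at most $w$ vertices. Apply this with $w=k^6$. For each deleted vertex, make the two members of $\Gamma$ through it singleton pieces. The components of the rest of $\Gamma$ are the other pieces, and they have at most $2w$ members.

For a piece $W$, let $\partial W$ be the number of pairs $(a,x)$ with $a\in W$ and $x\in A(a)\setminus W$. Such a pair involves one of the singletons just created, or else $xb$ is bad. Summing over all components and using Lemma~\ref{lem:count},
\begin{equation}\label{eq:bdry}
\sum_W\partial W\le O(L^2|\mathcal S|/\sqrt w)+\text{negligible}=O(|\mathcal S|/k)+\text{negligible}.
\end{equation}

\emph{Step 3: the level counts in one piece.}
Let $N(W)=\sum_{s\in W}f(s)$, a vector indexed by $k\le i\le2k$. We claim that
\begin{equation}\label{eq:piece}
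\|N(W)\|_2=O\bigl(\sqrt k\,(|W|+\partial W)\bigr).
\end{equation}
If $\ell<k$, the vector is zero. Otherwise, for $\ell-k\le j\le\ell$, consider the maximal arcs of level at most $j$ on the circles of $W$. Each arc ends at a crossing of level exactly $j$. There are $O(L|W|)$ crossings of level at most $\ell$ on these circles, so some $j$ yields only $O(|W|)$ arcs. Let $U$ be their union. It contains every crossing counted by $N(W)$, and each crossing is counted at most twice.

For a connected component $K$ of $U$, let $Y_K$ be the set of points whose circles meet $K$. A member of $Y_K\cap W$ has one of its arcs in $K$. Any other member meets $K$ in a crossing counted by $\partial W$. Hence
\[
\sum_K|Y_K|\le O(|W|)+\partial W.
\]
Points outside $Y_K$ have constant sign on $K$. So the level on $K$ is a constant plus the level with respect to $Y_K$, and the latter is at most $L$. Since $z_\beta$ is positive on $Y_K$, this set, taken modulo $\beta$, represents a planar point set with no three points collinear. The crossings in $K$ are directed lines through two of its points.

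By Lemma~\ref{lem:planar}, the vector that counts these crossings by level has norm $O(\sqrt L\,|Y_K|)$. Shifting the levels by a constant does not change this norm. The triangle inequality over $K$ proves \eqref{eq:piece}.

\emph{Step 4: summation.}
We have $\|\Pi f\|^2=\sum_W\|N(W)\|_2^2/|W|$. A piece with $\partial W\le|W|$ contributes $O(k|W|)$, by \eqref{eq:piece}. For any other piece, the trivial bound $\|N(W)\|_2\le34L|W|$ gives a contribution $O(k^2\partial W)$. Now apply \eqref{eq:bdry}.
\end{proof}

The pieces were chosen separately in each component and need not be compatible with $B$-moves. The walk $P_A$ avoids this difficulty and averages at least as well.

\begin{lemma}\label{lem:smooth}
For $t=k^{14}$, both $\|P_A^tf\|^2$ and $\|P_B^tg\|^2$ are at most $O(k|\mathcal S|)$ plus a negligible term.
\end{lemma}

\begin{proof}
The pieces are connected and have size at most $2k^6$. Cauchy--Schwarz along paths therefore gives, for every real function $u$ on $\mathcal S$,
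\[
\|(1-\Pi)u\|^2\le4k^{12}\sum_{A\text{-edges }ss'}(u(s)-u(s'))^2=4k^{12}\theta^{-1}\langle u,(1-P_A)u\rangle.
\]
Replace $u$ by $P_A^tu$ and use $z^{2t}(1-z)\le1/t$ for $z\in[0,1]$. The operator $(1-\Pi)P_A^t$ thus has squared norm $O(k^{13}/t)=O(1/k)$, and so does its transpose $P_A^t(1-\Pi)$. Consequently,
\[
\|P_A^tf\|\le\|\Pi f\|+O(k^{-1/2})\|f\|.
\]
Since $\|f\|^2=O(k^2|\mathcal S|)$, Lemma~\ref{lem:pieces} proves the first bound. Interchanging the two coordinates of the pairs gives the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\textbf{Upper bound.}
A quadruple of depth $k$ with no good pair contains an irregular triple or a bad pair. By Lemma~\ref{lem:count} and (D2), the number of these quadruples is negligible.

Write any other quadruple of depth $k$ as $abxy$, where $ab$ is good, $x$ is a companion of $a$, and $y$ is a companion of $b$. For each $i$ with $k\le i\le2k$, put
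\[
\lambda=i+h(abx)-h(ab),\qquad\mu=3k-i+h(aby)-h(ab).
\]
By \eqref{eq:add}, $h(ab)+\lambda+\mu=4k$. So this defines a state at which $x$ and $y$ have slacks $i$ and $3k-i$. Therefore
\[
kE_k\le\sum_{i=k}^{2k}\langle f_i,g_{3k-i}\rangle+\text{negligible}.
\]

Take $t=k^{14}$. By Lemma~\ref{lem:comm} and symmetry of the matrices,
\[
\langle f_i,g_j\rangle=\langle P_A^tP_B^tf_i,g_j\rangle,\qquad
\langle P_A^tf_i,P_B^tg_j\rangle=\langle P_B^tP_A^tf_i,g_j\rangle.
\]
The difference $P_A^tP_B^t-P_B^tP_A^t$ is a sum of $t^2$ copies of $P_AP_B-P_BP_A$, multiplied on both sides by doubly stochastic matrices. Such multiplication does not increase the sum of the absolute values of the entries. Since $f_i,g_j\le34L$, the two displayed inner products differ by a negligible amount.

Cauchy--Schwarz and Lemma~\ref{lem:smooth} now give
\[
kE_k\le\|P_A^tf\|\,\|P_B^tg\|+\text{negligible}\le O(k|\mathcal S|)+\text{negligible}.
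\]
The upper bound follows from $|\mathcal S|=O(kD_{4k})$.

\medskip\noindent\textbf{Lower bound.}
All but a negligible number of pairs of depth at most $k/2$ are good. Let $ab$ be such a good pair. By (D1), there is a companion $b'$ of $b$ with $h(abb')=h(ab)$. On the circle of forms vanishing on $abb'$, the level changes in unit steps from $h(ab)$ to more than $k$. So for each $j$ with $h(ab)\le j\le k$, some quadruple $abb'x$ has depth $j$. Here $x$ is a companion of $a$, and $h(abx)=j$ by \eqref{eq:add}.

In the same way, some companion $y$ of $b$ has $h(aby)=k+h(ab)-j$. Then $h(abxy)=k$. Varying $j$ gives at least $k/2$ quadruples of depth $k$ containing $ab$. Each contains at most four good pairs, which proves the lower bound. \qed

\subsection{Proofs of Theorems~\ref{thm:tight} and \ref{thm:cost}}
Take $\eta=\min(\varepsilon/C,1/10)$ and $2\le k\le n^\eta$. Theorem~\ref{thm:main}, together with $E_0\le n^2$, gives $E_j=O(kn^2)$ for all $j\le k$.

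A $k$-set in $\R^4$ is the negative set of a form with no zeros in $X$. An extreme ray of its closed sign cone vanishes on a quadruple and has level between $k-4$ and $k$. Each such ray arises from at most sixteen sign cones. Hence there are $O(kn^2)$ $k$-sets.

For $X\subset\R^3$, a maximal rhomboid with a vertex of order $k$ has between $k-4$ and $k$ points inside its sphere. By lifting, there are $O(kn^2)$ such rhomboids. The vertices of a simplex of $\Del_k(X)$ lie in one of them: take a common point of the corresponding Voronoi regions, and the sphere centered there through its $k$-th nearest site. So $\Del_k(X)$ has $O(kn^2)$ simplices.

The clustering matrix is a sum of one block of bounded size for each of these rhomboids. This proves the upper bounds in Theorem~\ref{thm:cost}. All the lower bounds follow from the example in Appendix~\ref{app:example}, used at order $k+\Delta k$ for Theorem~\ref{thm:cost}. \qed

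\section{An Example Attaining the Bounds}\label{app:example}
The example is the classical moment curve. Let $X=\{(t,t^2,t^3):t=1,\dots,n\}$. No four of these points are coplanar. Restricted to the curve, the equation of a sphere has the form
\[
t^6+t^4+c_3t^3+c_2t^2+c_1t+c_0=0.
\]
By Descartes' rule of signs, it has at most four positive roots, counted with multiplicity. Thus no five points of $X$ are cospherical. Moreover, the sphere through the curve points with parameters $0<t_1<t_2<t_3<t_4$ encloses exactly the positive parameters in $(t_1,t_2)\cup(t_3,t_4)$.

Every union of two nonadjacent, nonempty intervals of $\{1,\dots,n\}$ is therefore cut out by a sphere. The number of such unions with $k$ elements is
\[
(k-1)\binom{n-k+1}{2}=\Omega(kn^2)\qquad\text{for }2\le k\le n/2.
\]
Each is a vertex of $\Del_k(X)$ and lifts to a $k$-set in $\R^4$.

\end{document}
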